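# Faster High-Accuracy Personalized PageRank Computation on Directed Graphs of Growing Average Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate personalized PageRank (PPR) computation asks for relative error $\epsilon$ on every PPR value above a threshold $\mu$. On directed graphs with $n$ nodes and $m=O(n\log n)$ edges, with $\mu=1/n$ and a constant decay parameter $\alpha$, the variance-reduced Monte Carlo method of Liao et al. takes $O(n\log n\log\frac1\epsilon)$ time, as does SpeedPPR. We give two algorithms that need fewer scans of the edges. The first samples truncated walks from successive residuals. In the same setting it takes
$$O\Big(n\log n\,\Big(1+\frac{\log(1/\epsilon)}{\log\log n}\Big)\Big)$$
time, which is optimal for $\epsilon\ge1/\mathrm{polylog}\,n$. The second handles small $\alpha$ by giving each node its own stopping rate. It takes $O(m)$ time on every directed graph with $m\ge n^{1+c}$, for fixed $c>0$, whenever $\alpha,\epsilon,\mu\ge n^{-O(1)}$. This is optimal in the worst case. The earlier bounds that we know for this range have polylogarithmic overhead. Our bounds count arithmetic operations, hold with high probability, and assume $\alpha\le1/2$ and $\epsilon,\mu\ge2^{-n}$.

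## 1 INTRODUCTION

Personalized PageRank measures how close each node of a network is to a given source. An $\alpha$-random walk on a directed graph stops with probability $\alpha$ at each step, and otherwise follows a random outgoing edge. The PPR vector $\pi$ is the distribution of its last node when its first node is drawn from a source distribution $\sigma$. Ranking applications typically use a moderate $\alpha$, while clustering and graph learning use a small one.

The basic deterministic methods are power iteration and forward push [3]. The basic randomized method is to sample walks [4]. FORA [20] and SpeedPPR [21] push first and sample afterwards. Liao et al. [16] reverse this order and obtain the bound of SpeedPPR with a simpler algorithm. They also propose *progressive sampling*, in which each batch of walks starts from the residual left by earlier batches. It performs best in their experiments, but their time bound for it is no better.

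In the analyses of [16, 21], $O(m)$ work reduces the error by only a factor $1-\Theta(\alpha)$. We show that it can reduce the error by a power of the average degree $m/n$. Our contributions are the following. They hold with high probability under the conventions of Section 2, which include $\alpha\le1/2$, $2^{-n}\le\epsilon\le1/2$ and $2^{-n}\le\mu\le1/n$.

**A faster random walk algorithm.** For any $D\ge m/n+\alpha^{-6}$, progressive sampling with truncated walks solves the problem in time
$$O\Big(nD\,\Big(1+\log_D\frac{\log n}{\epsilon n\mu}\Big)\Big)$$
(Theorem 3.3). For constant $\alpha$, this divides the logarithmic factor of [16, 21] by $\Theta(\log(2+m/n))$. The main new step is an entrywise bound on the effect of the signed residual.

**A linear-time algorithm for small $\alpha$ on dense graphs.** Let $\alpha\ge n^{-O(1)}$ and $D=m/n+\log^Cn$, where $C$ is an absolute constant. We solve the problem in time
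$$O\Big(nD\,\Big(1+(\log_Dn)^2+\log_D\frac1{\epsilon\mu}\Big)\Big)$$
(Theorem 4.7). This is $O(m)$ if $m\ge n^{1+c}$ and $\epsilon,\mu\ge n^{-O(1)}$. The main new step finds a diagonally dominant scaling in $O(1+\log_Dn)$ phases. The reductions of [1, 8] use logarithmically many.

**Table 1: Running times on directed graphs.**

| Setting | Earlier bound | This paper |
|---|---|---|
| $m=O(n\log n)$, $\mu=1/n$, constant $\alpha$ | $O(n\log n\log\frac1\epsilon)$ [16, 21] | $O\big(n\log n\,(1+\frac{\log(1/\epsilon)}{\log\log n})\big)$ |
| $m\ge n^{1+c}$ and $\alpha,\epsilon,\mu\ge n^{-O(1)}$ | $m\log^{O(1)}n$ [6, 12] | $O(m)$ |

## 2 PRELIMINARIES

Let $G$ be a directed, unweighted graph without parallel edges, in which every node has an outgoing edge. Thus $n\le m\le n^2$. The column-stochastic transition matrix $P$ has $P_{vu}=1/d_{out}(u)$ for each edge $(u,v)$. Put
$$\beta=1-\alpha,\qquad \Pi=\alpha\sum_{i\ge0}\beta^iP^i,\qquad \pi=\Pi\sigma .$$
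Then $\pi=\alpha\sigma+\beta P\pi$. Inequalities, absolute values, quotients and the product $\circ$ of vectors are entrywise. For a nonnegative vector $w$, write $\|f\|_w^2=\sum_vw_vf_v^2$.

**Definition 2.1 (Approximate PPR computation).** Given $G,\sigma,\alpha,\epsilon,\mu$, find $\hat\pi$ such that $|\hat\pi(t)-\pi(t)|\le\epsilon\pi(t)$ simultaneously for all $t$ with $\pi(t)\ge\mu$.

Throughout, $0<\alpha\le1/2$, $2^{-n}\le\epsilon\le1/2$ and $2^{-n}\le\mu\le1/n$. A larger threshold can be replaced by $1/n$. As in [16, 21], arithmetic on reals, random draws and array accesses have unit cost. "With high probability" (w.h.p.) means with failure probability at most $n^{-c}$ for any prescribed constant $c$. It covers both correctness and running time. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exactly in constant time.

### 2.1 Basic Tools

The *residual* of an estimate $\hat\pi$ is $r=\sigma-\frac1\alpha(I-\beta P)\hat\pi$. It can be computed in $O(m)$ time. Multiplying by $\Pi$ gives the standard invariant [3, 16]
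$$\pi=\hat\pi+\Pi r. \tag{1}$$

Besides the usual Chernoff and McDiarmid inequalities, we use the following standard bounds.

**Lemma 2.2.** Let $X$ be a sum of independent terms, and let $L>0$.

(a) If the terms lie in $[0,b]$, then $X\le2\,\mathbb EX+bL$ with probability at least $1-e^{-L}$.

(b) (Bernstein.) If the terms lie in $[-b,b]$ and $\mathrm{Var}\,X\le s^2$, then $|X-\mathbb EX|\le s\sqrt{2L}+\frac43bL$ with probability at least $1-2e^{-L}$.

(c) (Matrix Bernstein [19].) Suppose the terms $X_i$ are mean-zero matrices with at most $n$ rows and columns. If $\|X_i\|_2$, $\|\sum\mathbb EX_iX_i^T\|_2$ and $\|\sum\mathbb EX_i^TX_i\|_2$ are all at most $1/\tau$, then $\Pr[\|X\|_2\ge\xi]\le2ne^{-\xi^2\tau/3}$ for $0<\xi\le1$.

The next two results are needed only in Section 4. The first is [18, Theorem 1.2], in its degree-preserving form with conductance $\Theta(\log^{-3}n)$, combined with Cheeger's inequality.

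**Lemma 2.3 ([18]).** Let $H$ be a simple undirected graph with $n$ nodes and $s\ge n$ edges. In $O(s\log^7n)$ time one can w.h.p. partition the nodes so that at most $s/10$ edges join different parts, isolated nodes are singletons, and every part $C$ satisfies, for all $f$,
$$\min_{\bar f\in\mathbb R}\sum_{v\in C}\deg_H(v)(f_v-\bar f)^2\le O(\log^6n)\sum_{uv\in H[C]}(f_u-f_v)^2 .$$

An *Eulerian Laplacian* is a matrix with nonpositive off-diagonal entries and zero row and column sums.

**Lemma 2.4 ([6]; [12, Corollary 3]).** Let $\mathcal L$ be the Eulerian Laplacian of a strongly connected graph with $n$ nodes, $s$ edges and weights in $[n^{-O(1)},n^{O(1)}]$. Let $b\perp\mathbf 1$ and $\eta\ge n^{-O(1)}$. In $s\log^{O(1)}n$ time one can w.h.p. find $y$ with $\|y-\mathcal L^\dagger b\|\le\eta\|\mathcal L^\dagger b\|$, where $\|f\|^2=f^T\mathcal Lf$.

### 2.2 The Best Known Solutions

For constant $\alpha$, SpeedPPR [21] takes $O\big(m\log\frac{\log n}{\epsilon^2\mu m}\big)$ time when the argument of the logarithm is at least $2$. Otherwise, plain sampling takes $O(m)$ time or less. Liao et al. [16, Corollary 1] match this bound for $m=O(n\log n)$ and $\mu=1/n$.

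For constant $\alpha$, $\epsilon$ and failure probability, Jiang et al. [13] obtain $O\big(m+n\log n\log\frac{\log n}{m\mu}\big)$. They also prove that
$$\Omega\big(\min\{m,\ \mu^{-1}\log(1/\mu)\}\big) \tag{2}$$
graph queries are necessary in the worst case, even for a single source.

For very small $\alpha$, the best bounds that we know come from directed Laplacian solvers [6, 8, 12]. They take $m\log^{O(1)}n$ time when $\alpha,\epsilon,\mu\ge n^{-O(1)}$.

## 3 PROGRESSIVE SAMPLING WITH TRUNCATED WALKS

We first show that a batch of walks shrinks the residual in $L1$-norm. To get relative error from that norm alone, we would have to reduce it to $\epsilon\mu$. We therefore also prove an entrywise bound, which lets the algorithm stop much earlier.

For a residual $r$ with $\rho=\|r\|_1>0$, the procedure $\mathrm{Batch}(r,T,\ell)$ draws $T$ independent start nodes $u_i$ from $|r|/\rho$. It runs an $\alpha$-random walk from each and abandons any walk that makes $\ell$ moves. It returns
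$$\Delta=\frac\rho T\sum_i\mathrm{sgn}(r(u_i))\,e_{t_i},$$
where the sum is over the walks not abandoned and $t_i$ is the last node of walk $i$. If $r=0$, it returns $0$.

Let $\Delta^+$ be the same sum without signs, and let $S=\sum_{i<\ell}\beta^iP^i$. Then $\mathbb E\Delta=\alpha Sr$ and $\mathbb E\Delta^+=\alpha S|r|$. For a parameter $K\ge2$, set
$$\ell=\Big\lceil\frac2\alpha\ln\frac{24K}\alpha\Big\rceil,\qquad B=6\ell,\qquad T=\big\lceil n(20KB/\alpha)^2\big\rceil. \tag{3}$$

### 3.1 Contraction of the Residual

The following lemma is a quantitative form of the geometric convergence of Halton's sequential Monte Carlo method [11].

**Lemma 3.1.** Let $r'$ be the residual after $\mathrm{Batch}(r,T,\ell)$ is added to the estimate. With probability at least $1-e^{-8n}$, we have $\|r'\|_1\le\|r\|_1/(KB)$.

*Proof.* Since $(I-\beta P)S=I-\beta^\ell P^\ell$,
$$r'=r-\tfrac1\alpha(I-\beta P)\Delta=\beta^\ell P^\ell r-\tfrac1\alpha(I-\beta P)(\Delta-\mathbb E\Delta). \tag{4}$$
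We have $\ell\beta^\ell\le\ell e^{-\alpha\ell}\le\frac2\alpha e^{-\alpha\ell/2}\le\frac1{12K}$. So the first term on the right has norm at most $\rho/(2KB)$.

Let $q_v$ be the probability that a walk contributes to $\Delta(v)$. Then $\mathrm{Var}\,\Delta(v)\le\rho^2q_v/T$ and $\sum_vq_v\le1$. By Cauchy–Schwarz, $\mathbb E\|\Delta-\mathbb E\Delta\|_1\le\rho\sqrt{n/T}$.

Changing one walk changes this norm by at most $2\rho/T$. By McDiarmid's inequality, the norm exceeds $5\rho\sqrt{n/T}$ with probability at most $e^{-8n}$. Otherwise the second term in (4) has norm at most $\frac{10}\alpha\rho\sqrt{n/T}\le\rho/(2KB)$. □

### 3.2 Entrywise Control of the Residual

Let $r_0=\sigma$, and let $r_j$ be the residual after $j$ batches. The variance of a further batch at a node $t$ depends on $(\Pi|r_j|)(t)$. Truncation ensures that our bound on this quantity grows by only a factor $B$ per batch, which the contraction above more than repays.

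**Lemma 3.2.** Let $L\ge1+\ln n$. With probability at least $1-Je^{-8n}-nJe^{-L}$, we have $\|r_J\|_1\le(KB)^{-J}$ and
$$(\Pi|r_J|)(t)\le\frac{2LB^J}\alpha\Big(\pi(t)+\frac1n\Big)\quad\text{for all }t.$$

*Proof.* Let $Q=I+(I+\beta P)S$. Its column sums are at most $1+2\ell\le B/2$. Since $\beta P\pi\le\pi$, also $Q\pi\le(B/2)\pi$.

Fix $t$ and put $g_i^T=e_t^T\Pi Q^i$. The entries of $g_i$ lie in $[0,(B/2)^i]$. Condition on the first $j$ batches, and let $i=J-1-j$. The first equality in (4) gives
$$g_i^T|r_{j+1}|\le g_i^T|r_j|+Y,\qquad Y=\tfrac1\alpha\, g_i^T(I+\beta P)\Delta^+ .$$
Here $g_i^T|r_j|+\mathbb EY=g_{i+1}^T|r_j|$. The variable $Y$ is a sum of independent terms in $[0,\,2\|r_j\|_1(B/2)^i/(\alpha T)]$. By Lemma 2.2(a), with probability at least $1-e^{-L}$,
$$2^ig_i^T|r_{j+1}|\le2^{i+1}g_{i+1}^T|r_j|+\frac{2LB^i\|r_j\|_1}{\alpha T}. \tag{5}$$

By a union bound, we may assume that (5) holds for all $t,j$ and that every batch satisfies Lemma 3.1. Then $\|r_j\|_1\le(KB)^{-j}\le1$. Chaining (5) and using $\sigma\le\pi/\alpha$ gives
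$$(\Pi|r_J|)(t)\le2^Je_t^T\Pi Q^J\sigma+\frac{LB^J}{\alpha T}\le\frac{B^J}\alpha\Big((\Pi\pi)(t)+\frac LT\Big).$$

Finally, $(\beta^iP^i\pi)(t)\le\min\{\pi(t),\beta^i\}$. Splitting the series for $\Pi\pi$ at $i=\lceil\alpha^{-1}\ln n\rceil$ gives $(\Pi\pi)(t)\le(1+\ln n)\pi(t)+1/n$. The claim follows because $T\ge n$. □

### 3.3 The Algorithm and Its Complexity

Algorithm 1 runs $J$ truncated batches and then one untruncated batch. Given $D$, it uses (3) with
$$K=\max\{2,D^{1/20}\},\qquad L=c_0\ln n,\qquad J=\Big\lceil2\log_K\frac{5L}{\epsilon n\mu}\Big\rceil,$$
where $c_0$ is a sufficiently large constant.

**Algorithm 1: Truncated progressive walks**
```
Input: G, σ, α, ε, μ, D          Output: an estimate of π
1  est ← 0;  r ← σ
2  repeat J times
3      est ← est + Batch(r, T, ℓ)
4      r ← σ − (I − βP)·est/α                // one edge scan
5  return est + Batch(r, T, ∞)
```

**Theorem 3.3.** Under the conventions of Section 2, for any $D\ge m/n+\alpha^{-6}$, Algorithm 1 w.h.p. solves approximate PPR computation in time
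$$O\Big(nD\,\Big(1+\log_D\frac{\log n}{\epsilon n\mu}\Big)\Big).$$
Its output is an unbiased estimator of $\pi$.

*Proof.* The last batch has conditional mean $\Pi r_J$, so (1) gives unbiasedness.

Fix an outcome of the first $J$ batches that satisfies Lemma 3.2. Let $\pi(t)\ge\mu$ and put $p=\pi(t)/(n\mu)$, so that $p\ge\max\{\pi(t),1/n\}$. Each walk of the last batch contributes at most $\|r_J\|_1/T\le K^{-J}p$ in absolute value at $t$. Since $\alpha T\ge n$, the total variance at $t$ is at most
$$\frac{\|r_J\|_1\,(\Pi|r_J|)(t)}T\le\frac{4LK^{-J}p}{\alpha T}\le4LK^{-J}p^2 .$$
By Lemma 2.2(b), with probability at least $1-2e^{-L}$ the error at $t$ is at most
$$\big(\sqrt8+\tfrac43\big)LK^{-J/2}p\le\epsilon n\mu p=\epsilon\pi(t).$$
The total failure probability is at most $Je^{-8n}+n(J+2)e^{-L}$. This is small enough because $J=O(n)$.

Start nodes are drawn from an alias table, built in $O(n)$ time per batch. One iteration therefore costs $O(m+T\ell)$, and
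$$T\ell=O\big(nK^2\alpha^{-5}\log^3(K/\alpha)\big)=O\big(nD^{1/10+5/6}\log^3D\big)=O(nD).$$
The last batch makes $O(T/\alpha)=O(nD)$ moves w.h.p. Since $\log K=\Theta(\log D)$, the time bound follows. □

Taking $D=\Theta(\log n)$ gives the setting of [16].

**Corollary 1.** Let $m=O(n\log n)$, $\mu=1/n$ and $2^{-n}\le\epsilon\le1/2$. Let $\alpha\le1/2$ be constant, or more generally $\Omega(\log^{-1/6}n)$. Then Algorithm 1 takes $O\big(n\log n\,(1+\frac{\log(1/\epsilon)}{\log\log n})\big)$ time w.h.p.

For constant $\alpha$, this beats $n\log n\log\frac1\epsilon$ by an unbounded factor whenever $\epsilon\to0$ as $n\to\infty$. For $\epsilon\ge1/\mathrm{polylog}\,n$, it matches the lower bound (2).

## 4 SMALL DECAY PARAMETERS VIA NODE-DEPENDENT RATES

Walks are too long to simulate when $\alpha$ is very small. We instead rescale the PPR system so that a sampled matrix preconditions it well. The difficulty is to find the scaling with few edge scans.

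In this section $\alpha\ge n^{-O(1)}$. Constant factors may depend on this exponent, but the exponents of $\log n$ are absolute. Put $\lambda=\alpha/\beta\le1$.

### 4.1 Stopping Rates and Certificates

For a positive vector $k$ of *stopping rates*, define
$$A_k=I+\mathrm{diag}(k)-P,\qquad h_k=A_k^{-1}\mathbf 1 .$$
The PPR vector solves $A_{\lambda\mathbf 1}\pi=\lambda\sigma$. With $R_k=(I+\mathrm{diag}(k))^{-1}$, we have
$$A_k^{-1}=\sum_{i\ge0}(R_kP)^iR_k. \tag{6}$$
Hence $A_k^{-1}$ is nonnegative, and its entries can only grow when $k$ decreases. Also $\mathbf 1^TA_k=k^T$, so $k^Th_k=n$. Our rates will lie in $[\lambda,2n]$, and for such rates
$$\frac1{3n}\le h_k(v)\le\frac n\lambda. \tag{7}$$

**Lemma 4.1.** Let $\Lambda=\ln(6n^2/\lambda)$. For rates in $[\lambda,2n]$, we have $A_k^{-1}(k\circ h_k)\le2\Lambda h_k$.

*Proof.* Fix $v$ and let $g(s)=h_{(1-s)k}(v)$ for $0\le s\le1/2$. By (6), $g$ is a nonnegative combination of products of the log-convex functions $(1+(1-s)k_u)^{-1}$. Thus $g$ is log-convex. Since $g(0)\ge1/(3n)$ and $g(1/2)\le2n/\lambda$,
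$$g'(0)/g(0)\le2\ln\big(g(1/2)/g(0)\big)\le2\Lambda .$$
Differentiating the inverse gives $g'(0)=(A_k^{-1}(k\circ h_k))(v)$. □

A *certificate* for rates $k\in[\lambda,2n]^n$ is a vector $x$ with $\frac12\mathbf 1\le A_kx\le\frac32\mathbf 1$. It satisfies
$$\tfrac12h_k\le x\le\tfrac32h_k,\qquad k^Tx\le\tfrac32n. \tag{8}$$
Given a certificate, put
$$M=A_k\,\mathrm{diag}(x),\qquad w=k\circ x .$$
The matrix $M$ has row sums $A_kx$, column sums $w$, and a nonnegative inverse. Its off-diagonal entries are $-W_{vu}$, where $W_{vu}=x_u/d_{out}(u)$ for an edge $(u,v)$ with $u\ne v$, and $W_{vu}=0$ otherwise.

Let $\mathcal E(f)=\sum_{u,v}W_{vu}(f_u-f_v)^2$. Expanding the squares shows that
$$\|f\|_M^2:=f^TMf=\tfrac12\mathcal E(f)+\tfrac12\sum_v\big((A_kx)_v+w_v\big)f_v^2 .$$
Consequently $\|\cdot\|_M$ is a norm, and
$$\mathcal E(f)\le2\|f\|_M^2,\qquad\|f\|_2\le2\|f\|_M,\qquad\|f\|_w\le\sqrt2\,\|f\|_M. \tag{9}$$

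### 4.2 A Sampled Preconditioner

We follow Cohen et al. [7]: split the graph into expanders, sample inside each, and restore the degrees. To avoid logarithmic factors on $m$, we find the expanders in a small uniform sample.

**Lemma 4.2.** Given the edge list of a simple undirected graph with $n$ nodes and $s$ edges, one can w.h.p. partition its edges in $O(s+n)$ time into a remainder of at most $n\log^9n$ edges and a family of *pieces*. The pieces have $O(n\log n)$ nodes in total, counted with multiplicity. Each piece $F$ satisfies, for all $f$,
$$\min_{\bar f}\sum_v\deg_F(v)(f_v-\bar f)^2\le\kappa\sum_{uv\in F}(f_u-f_v)^2,\qquad\kappa=O(\log^{15}n). \tag{10}$$

*Proof.* Let $H$ be the set of unassigned edges. While $|H|>n\log^9n$, form $H'$ by keeping each edge of $H$ independently with probability $q=\log^{-7}n$. By Chernoff bounds, the following hold w.h.p.

1. $n\le|H'|\le2q|H|$.
2. Every node with $\deg_H(v)\ge\log^9n$ has $\deg_{H'}(v)\ge q\deg_H(v)/2$.
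3. Every node partition that cuts at least $|H|/2$ edges of $H$ cuts at least $q|H|/4$ edges of $H'$.

For item 3, there are at most $n^n$ partitions, and each fails with probability at most $e^{-q|H|/16}\le e^{-n\log^2n/16}$.

Apply Lemma 2.3 to $H'$. This takes $O(|H|)$ time and cuts at most $q|H|/5$ edges of $H'$. By item 3, it cuts fewer than half of the edges of $H$. For each part $C$ with at least two nodes, make $F=H[C]$ a piece and remove it from $H$.

Every node of such a part has $\deg_{H'}(v)\ge1$. With item 2, this gives $\deg_F(v)\le\log^9n\cdot\deg_{H'}(v)$. Since $H'[C]\subseteq F$, Lemma 2.3 implies (10).

Each iteration produces node-disjoint pieces and at least halves $|H|$. This proves the bounds on size and time. □

**Lemma 4.3.** Suppose a certificate and $\eta\in[n^{-O(1)},1/10]$ are given. After $O(m)+n\eta^{-2}\log^{O(1)}n$ preprocessing, w.h.p. each of polynomially many adaptive calls $\mathrm{Solve}(b)$ takes $n\eta^{-2}\log^{O(1)}n$ time and satisfies
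$$\|\mathrm{Solve}(b)-M^{-1}b\|_M\le\eta\|M^{-1}b\|_M .$$

*Proof.* It suffices to achieve error $3\eta$, since we can then replace $\eta$ by $\eta/3$.

*Decomposition.* Group the edges of $W$ by weight ranges $[\omega,2\omega)$, and split each group according to whether $u<v$ or $u>v$. By (7) and (8), there are $O(\log n)$ groups. A weight depends only on the tail of its edge, so grouping takes $O(m+n\log n)$ time. Each group is simple as an undirected graph. Apply Lemma 4.2 to each, with $\kappa\ge1$.

*Sampling.* Let $W_F$ be the restriction of $W$ to a piece $F$. Let $a$ and $a'$ be its row and column sums, omitting zero rows and columns. Put $\xi=\eta/(32\kappa)$ and $\tau=\Theta(\xi^{-2}\log n)$. Form $\hat W$ by keeping each entry independently with probability
$$p_{vu}=\min\{1,\ \tau W_{vu}(1/a_v+1/a'_u)\}$$
and dividing the kept entries by $p_{vu}$. The expected number kept is at most $2\tau$ times the number of nodes of $F$.

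Divide entry $(v,u)$ of $\hat W-W_F$ by $\sqrt{a_va'_u}$. If $p_{vu}=1$, the result is zero. Otherwise its magnitude is at most $1/\tau$ and its variance is at most $W_{vu}/(\tau(a_v+a'_u))$. These variances sum to at most $1/\tau$ along any row or column. Lemma 2.2(c) therefore gives, w.h.p.,
$$|f^T(\hat W-W_F)g|\le\xi\|f\|_a\|g\|_{a'}\quad\text{for all }f,g .$$
An entry of $\hat W$ with $p_{vu}<1$ is at most $\min\{a_v,a'_u\}/\tau$. By Chernoff bounds, all row and column sums of $\hat W$ are w.h.p. within a factor $1\pm\xi$ of $a$ and $a'$.

*Restoring degrees.* The row and column sums of $\hat W/(1+\xi)$ fall short of $a$ and $a'$. The deficits are at most $2\xi a$ and $2\xi a'$, and have equal totals. Repeatedly pick a deficient row and a deficient column, and add the smaller deficit to their common entry. This adds a nonnegative matrix $Y$ whose number of nonzeros is at most twice the number of nodes of $F$. The result $\tilde W_F=\hat W/(1+\xi)+Y$ has the same row and column sums as $W_F$.

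By Cauchy–Schwarz, a nonnegative matrix with row sums at most $\theta a$ and column sums at most $\theta a'$ has its bilinear form bounded by $\theta\|f\|_a\|g\|_{a'}$. Applying this to $\frac\xi{1+\xi}\hat W$ and to $Y$ gives
$$|f^T(\tilde W_F-W_F)g|\le4\xi\|f\|_a\|g\|_{a'} .$$
The left side does not change when constants are subtracted from $f$ and $g$. By (10), it is therefore at most $8\xi\kappa\sqrt{\mathcal E_F(f)\mathcal E_F(g)}$, where $\mathcal E_F$ is the part of $\mathcal E$ due to $F$.

Replace each $W_F$ in $M$ by $\tilde W_F$. By Cauchy–Schwarz over the pieces and (9), the bilinear form changes by at most $\frac\eta2\|f\|_M\|g\|_M$. Next, delete all off-diagonal entries of magnitude below $\eta/(8n)$. This perturbation has spectral norm at most $\eta/8$. By (9), the final matrix $\tilde M$ satisfies
$$|f^T(M-\tilde M)g|\le\eta\|f\|_M\|g\|_M\quad\text{for all }f,g. \tag{11}$$
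W.h.p. it has $n\eta^{-2}\log^{O(1)}n$ nonzeros and is built within the stated time. Its off-diagonal entries are nonpositive, and its row and column sums are at least those of $M$.

*Solving.* As in [8], add one node to obtain the Eulerian Laplacian
$$\mathcal L=\begin{pmatrix}\tilde M&-\tilde M\mathbf 1\\-\mathbf 1^T\tilde M&\mathbf 1^T\tilde M\mathbf 1\end{pmatrix}.$$
Its graph is strongly connected, with weights in $[n^{-O(1)},n^{O(1)}]$. Apply Lemma 2.4, with fresh randomness, to the vector $(b,-\mathbf 1^Tb)$. Subtract the last coordinate of the answer from the others. The result $\hat z$ approximates $\tilde z=\tilde M^{-1}b$ with relative error $\eta$ in the norm $\sqrt{f^T\tilde Mf}$.

Let $z=M^{-1}b$. We have $\tilde M(\tilde z-z)=(M-\tilde M)z$. Taking the inner product with $\tilde z-z$ and using (11) gives $\|\tilde z-z\|_M\le\frac\eta{1-\eta}\|z\|_M$. Also by (11), $\|\hat z-\tilde z\|_M\le\eta\sqrt{\frac{1+\eta}{1-\eta}}\,\|\tilde z\|_M$. Together these give $\|\hat z-z\|_M\le3\eta\|z\|_M$. □

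### 4.3 Lowering the Rates Under a Cap

Fix $K$ with $9\le K\le n^{O(1)}$. We would like to divide all rates by $K$ using one preconditioner. However, this could increase $h_k$ by far more than a power of $K$, and the old scaling would no longer control the error. We therefore give the full decrease only to nodes whose scaling grows by at most $K$. At the other nodes, the growth itself counts as progress.

Given $k$ and a certificate $x$, define
$$\gamma=k-\max\{k/K,\lambda\mathbf 1\},\qquad\varphi(z)=\min\{\max\{z,0\},K\},$$
$$\psi(z)=\gamma\circ x\circ\varphi(z),\qquad\Psi(z)=M^{-1}(\mathbf 1+\psi(z)).$$
Note that $0\le\gamma\circ x\le(1-1/K)w$. Put $Z=8K\Lambda$.

**Lemma 4.4.** The map $\Psi$ has a fixed point $z^*\in[2/3,Z]^n$. Let $\|f\|_*^2=\sum_vw_vf_v^2/z^*_v$. For all $z,f\in\mathbb R^n$:

(a) $\|\Psi(z)-z^*\|_*\le(1-\frac1{2K})\|z-z^*\|_*$;

(b) $\|\Psi(z)-z^*\|_M\le\sqrt{2Z}\,\|z-z^*\|_*$;

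(c) $\|f\|_*\le\sqrt3\,\|f\|_M$.

*Proof.* By (8) and Lemma 4.1, every $z$ satisfies
$$h_k\le x\circ\Psi(z)\le h_k+KA_k^{-1}(k\circ x)\le(1+3K\Lambda)h_k .$$
So $\Psi$ maps $\mathbb R^n$ into $[2/3,Z]^n$, and Brouwer's theorem gives $z^*$. Part (c) follows from $z^*\ge2/3$ and (9).

For (a), let $\theta=\varphi(z^*)/z^*$ and $d=|z-z^*|$. We claim that $|\varphi(z)-\varphi(z^*)|\le\theta\circ d$. If $z_v^*\le K$, then $\theta_v=1$ and $\varphi$ is $1$-Lipschitz. If $z_v^*>K$, the left side vanishes for $z_v\ge K$. For $z_v<K$ we have $\varphi(z_v)\ge\theta_vz_v$, so $K-\varphi(z_v)\le\theta_v(z_v^*-z_v)$. This proves the claim.

It follows that $|\Psi(z)-z^*|\le\Gamma d$, where $\Gamma=M^{-1}\mathrm{diag}(\gamma\circ x\circ\theta)$ is nonnegative. Using $w^TM^{-1}=\mathbf 1^T$, we get
$$\Gamma z^*=M^{-1}\psi(z^*)\le z^*,\qquad w^T\Gamma\le(1-1/K)\,w^T .$$
By Cauchy–Schwarz and the first inequality,
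$$(\Gamma d)_v^2\le z_v^*\,\big(\Gamma(d\circ d/z^*)\big)_v .$$
Multiply by $w_v/z_v^*$, sum over $v$, and apply the second inequality. This gives $\|\Gamma d\|_*^2\le(1-1/K)\|d\|_*^2$, which implies (a).

For (b), let $e=\Psi(z)-z^*$. Then $|Me|=|\psi(z)-\psi(z^*)|\le w\circ d$. By (9),
$$\|e\|_M^2=e^TMe\le\|e\|_w\|d\|_w\le\sqrt2\,\|e\|_M\cdot\sqrt Z\,\|d\|_* .\qquad□$$

The contraction in (a) is slow, but its steps need not scan the graph. We compute one exact residual at an anchor $y$ and then use only the preconditioner. Algorithm 2 does this with
$$\eta=\frac1{30K^2\sqrt Z},\qquad N'=\Big\lceil4K\ln\frac1\eta\Big\rceil,\qquad N=\Big\lceil\log_K\frac{32n\sqrt{2KZn}}\lambda\Big\rceil .$$

**Algorithm 2: Phase**
```
Input: rates k, certificate x     Output: rates k′, certificate x′
1  build Solve for M with accuracy η;  y ← 0
2  repeat N times
3      g ← 1 − My;  z ← y                    // one edge scan
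4      repeat N′ + 1 times:  z ← y + Solve(g + ψ(z))
5      y ← z
6  return k′ = k − γ∘φ(y)/y  and  x′ = x∘y
```

In the next two lemmas, assume that every call to Solve meets its guarantee.

**Lemma 4.5.** Each execution of Lines 3–5 divides $\|y-z^*\|_M$ by at least $K$.

*Proof.* Let $R=\|y-z^*\|_M$. Let $z^0=y,z^1,\dots$ be the inner iterates, and put $s_i=\|z^i-z^*\|_*$. Since $M^{-1}(g+\psi(z^i))=\Psi(z^i)-y$, Lemmas 4.3 and 4.4(b) give
$$\|z^{i+1}-\Psi(z^i)\|_M\le\eta\|\Psi(z^i)-y\|_M\le\eta\big(R+\sqrt{2Z}\,s_i\big). \tag{12}$$
We have $\eta\sqrt{6Z}\le1/(4K)$. Parts (a) and (c) of Lemma 4.4 then yield
$$s_{i+1}\le\Big(1-\frac1{4K}\Big)s_i+\sqrt3\,\eta R,\qquad s_0\le\sqrt3\,R .$$
Hence $s_{N'}\le\sqrt3(1+4K)\eta R\le9K\eta R$. By (12) and Lemma 4.4(b) once more,
$$\|z^{N'+1}-z^*\|_M\le\eta R+2\sqrt{2Z}\,s_{N'}\le30K\sqrt Z\,\eta R=R/K.\qquad□$$

**Lemma 4.6.** Algorithm 2 returns rates $\lambda\mathbf 1\le k'\le k$ and a certificate $x'$ for $k'$. Every node $v$ satisfies
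$$k'_v=\max\{k_v/K,\lambda\}\qquad\text{or}\qquad h_{k'}(v)\ge\sqrt K\,h_k(v). \tag{13}$$

*Proof.* By (8), the initial error satisfies
$$\|z^*\|_M^2=(z^*)^T(\mathbf 1+\psi(z^*))\le Z\big(n+\tfrac32Kn\big)\le2KZn .$$
By Lemma 4.5 and (9), the final $y$ has $\|y-z^*\|_\infty\le\lambda/(16n)$. In particular $y>0$, so $0\le\varphi(y)/y\le\mathbf 1$ and $\lambda\mathbf 1\le k'\le k$.

By construction $A_{k'}x'=My-\psi(y)$, whereas $Mz^*-\psi(z^*)=\mathbf 1$. Row $v$ of $M$ has absolute sum at most $2(x_v+w_v)\le6n/\lambda$. The map $\psi$ is $\frac32n$-Lipschitz in the maximum norm. Therefore
$$\|A_{k'}x'-\mathbf 1\|_\infty\le\Big(\frac{6n}\lambda+\frac{3n}2\Big)\frac\lambda{16n}<\frac12,$$
and $x'$ is a certificate.

If $y_v\le K$, then $k'_v=k_v-\gamma_v$, which is the first alternative. Otherwise, (8) for both certificates gives $h_{k'}(v)\ge\frac23x_vy_v\ge\frac K3h_k(v)\ge\sqrt K\,h_k(v)$. □

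### 4.4 The Algorithm and Its Complexity

Algorithm 3 starts from rates so large that a constant vector is a certificate. It lowers them to $\lambda$ and then solves for $\pi$.

**Algorithm 3: PPR by capped rate reduction**
```
Input: G, σ, α, L1-error δ, parameter K     Output: an estimate of π
1  k ← 2n at every node;  x ← 1/(1 + 2n) at every node
2  while some rate exceeds λ:  (k, x) ← Phase(k, x)
3  build Solve for the current M with accuracy η;  y ← 0
4  repeat ⌈log_K(6n/(λδ))⌉ times:  y ← y + Solve(λσ − My)
5  return x∘y
```

**Theorem 4.7.** There is an absolute constant $C$ with the following property. Let $n^{-O(1)}\le\alpha\le1/2$, $4^{-n}\le\delta<1$ and $D=m/n+\log^Cn$. With $K=\max\{9,D^{1/12}\}$, Algorithm 3 w.h.p. returns $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\delta$ in time
$$O\Big(nD\,\Big(1+(\log_Dn)^2+\log_D\frac1\delta\Big)\Big).$$
With $\delta=\epsilon\mu$, it solves approximate PPR computation.

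*Proof.* Initially $A_kx=\mathbf 1-P\mathbf 1/(1+2n)$. Its entries lie in $[1/2,1]$, so $x$ is a certificate. Lemma 4.6 preserves this property.

Fix a node $v$. The value $h_k(v)$ never decreases. By (7), the second alternative of (13) holds in at most $2\log_K(3n^2/\lambda)$ phases. Once the first alternative has held $\lceil\log_K(2n/\lambda)\rceil$ times, $k_v=\lambda$ permanently. Both counts apply to every node, so Line 2 ends after $O(1+\log_Kn)$ phases.

Now $k=\lambda\mathbf 1$. Let $z=M^{-1}\lambda\sigma$, so that $\pi=x\circ z$. By (9), $\|z\|_M^2=\lambda z^T\sigma\le2\|z\|_M$, and hence $\|z\|_M\le2$. Each step of Line 4 multiplies $\|y-z\|_M$ by at most $\eta\le1/K$. After $j$ steps, (8) and (9) give
$$\|x\circ y-\pi\|_1\le\|x\|_1\|y-z\|_\infty\le\frac{3n}{2\lambda}\cdot4K^{-j}.$$
This is at most $\delta$ when Line 4 ends. The algorithm makes polynomially many randomized calls, so w.h.p. all of them succeed.

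For the running time, note that $\eta^{-2}=O(K^5\log n)$ and $N'=O(K\log n)$. By Lemma 4.3, there is an absolute constant $C_0$ such that each of the following costs $O(m+nK^6\log^{C_0}n)$:

- building Solve;
- one execution of Lines 3–5 of Algorithm 2;
- one step of Line 4 of Algorithm 3.

With $C=2C_0$, this cost is $O(nD)$. Each phase has $N=O(1+\log_Kn)$ such executions, and $\log K=\Theta(\log D)$. The bound follows. □

**Corollary 2.** Fix $c,c'>0$. If $m\ge n^{1+c}$, $\alpha\le1/2$ and $\alpha,\epsilon,\mu\ge n^{-c'}$, then approximate PPR computation takes $O(m)$ time w.h.p., for every source distribution. The constant depends on $c$ and $c'$.

*Proof.* Here $nD=O(m)$, $\log_Dn\le1/c$ and $\log_D\frac1{\epsilon\mu}\le2c'/c$. □

This is optimal in the worst case. By (2), $\Omega(m)$ time is already necessary for constant $\alpha$ and $\epsilon$ with $\mu=n^{-2}$.

## 5 RELATED WORK

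Repeated sampling from the residual goes back to Halton [11]. Benzi et al. [5] analyze its combination with deterministic iterations. Algorithm 1 is a variant of the progressive algorithm PPW of Liao et al. [16]. Our additions are the choice of truncation and the entrywise analysis of Lemma 3.2, which together give the improved bound for relative error.

Section 4 builds on the directed Laplacian framework of Cohen et al. [6, 7, 8]. Finding a scaling by gradually lowering a restart parameter comes from [8] and was simplified in [1]. The sampling and degree restoration in Lemma 4.3 come from [7]. Short cycle decompositions [17] offer another fast route to sparsifiers of dense Eulerian graphs; see [12, Table 1]. These sparsifiers require the scaling to be known, and Section 4.3 is what supplies it in few scans. The cap is inspired by box-constrained methods for matrix scaling [2, 9]. The anchor in Algorithm 2 plays the same role as in iterative refinement and in variance-reduced gradient methods [14].

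Recent local algorithms [10, 15, 22] improve the dependence on $\alpha$ under the degree-normalized additive error of [3]. That guarantee differs from relative error on general directed graphs.

## 6 CONCLUSION

We have shown that one scan of the edges can reduce the error of a PPR estimate by a power of the average degree. This improves the $O(n\log n\log\frac1\epsilon)$ bound of [16] in its own setting when $\epsilon=o(1)$. It also gives linear time when $m\ge n^{1+c}$ and $\alpha,\epsilon,\mu\ge n^{-O(1)}$.

For constant $\alpha$, our bounds give no gain on graphs of bounded average degree. For constant $\alpha$ and $\epsilon$, thresholds well below $1/n$, and $m=n^{1+o(1)}$, the bound of [13] can be smaller than ours. The results are asymptotic, and we have not analyzed rounding errors or run experiments.

## REFERENCES

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. 2019. Perron–Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M-matrices, Graph Kernels, and Other Applications. In *SODA*.

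[2] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson. 2017. Much Faster Algorithms for Matrix Scaling. In *FOCS*.

[3] R. Andersen, F. Chung, and K. Lang. 2006. Local Graph Partitioning using PageRank Vectors. In *FOCS*.

[4] K. Avrachenkov, N. Litvak, D. Nemirovsky, and N. Osipova. 2007. Monte Carlo Methods in PageRank Computation: When One Iteration is Sufficient. *SIAM J. Numer. Anal.* 45, 2.

[5] M. Benzi, T. M. Evans, S. P. Hamilton, M. Lupo Pasini, and S. R. Slattery. 2017. Analysis of Monte Carlo Accelerated Iterative Methods for Sparse Linear Systems. *Numer. Linear Algebra Appl.* 24.

[6] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. 2018. Solving Directed Laplacian Systems in Nearly-Linear Time through Sparse LU Factorizations. In *FOCS*.

[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. 2017. Almost-Linear-Time Algorithms for Markov Chains and New Spectral Primitives for Directed Graphs. In *STOC*.

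[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. 2016. Faster Algorithms for Computing the Stationary Distribution, Simulating Random Walks, and More. In *FOCS*.

[9] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. 2017. Matrix Scaling and Balancing via Box Constrained Newton's Method and Interior Point Methods. In *FOCS*.

[10] G. Cui, Z. Wei, and M. Yang. 2026. Revisiting Local Push: Faster Algorithms and Optimal Query Complexity for PageRank and Effective Resistance. arXiv:2609.12076.

[11] J. H. Halton. 1962. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.* 58.

[12] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, and Y. Zhao. 2025. Eulerian Graph Sparsification by Effective Resistance Decomposition. In *SODA*. arXiv:2408.10172.

[13] X. Jiang, H. Liu, S. Luo, and X. Xiao. 2026. Near-Optimality for Single-Source Personalized PageRank. *Proc. ACM Manag. Data* 4, 2, Article 110.

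[14] R. Johnson and T. Zhang. 2013. Accelerating Stochastic Gradient Descent using Predictive Variance Reduction. In *NIPS*.

[15] R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. 2026. Nearly Optimal Personalized PageRank Computation. arXiv:2610.06959.

[16] M. Liao et al. 2023. Efficient Personalized PageRank Computation: The Power of Variance-Reduced Monte Carlo Approaches. In *SIGMOD*.

[17] Y. P. Liu, S. Sachdeva, and Z. Yu. 2019. Short Cycles via Low-Diameter Decompositions. In *SODA*.

[18] T. Saranurak and D. Wang. 2019. Expander Decomposition and Pruning: Faster, Stronger, and Simpler. In *SODA*. arXiv:1812.08958.

[19] J. A. Tropp. 2012. User-Friendly Tail Bounds for Sums of Random Matrices. *Found. Comput. Math.* 12.

[20] S. Wang, R. Yang, X. Xiao, Z. Wei, and Y. Yang. 2017. FORA: Simple and Effective Approximate Single-Source Personalized PageRank. In *KDD*.

[21] H. Wu, J. Gan, Z. Wei, and R. Zhang. 2021. Unifying the Global and Local Approaches: An Efficient Power Iteration with Forward Push. In *SIGMOD*.

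[22] B. Zhou. 2026. Accelerated Local Algorithms for Personalized and Regularized PageRank. arXiv:2609.14918.
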